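# Many Fairness Scores, Two Thresholds: Characterizing and Constructing the Pareto Frontier of Algorithmic Decision Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision system is rarely judged by one fairness criterion alone. For binary decisions, binary outcomes and one fairness statistic per group, Wilms and Heitz showed that group-specific threshold rules attain the utility-fairness Pareto frontier. They left open the cases of several fairness scores and of individualized utilities. We settle both, for $K$ decisions, arbitrary outcomes, and protected groups that may overlap or be unobserved.

Every point of the frontier is attained with $K-1$ linear scores per group, some of which carry a second threshold. We determine exactly how many second thresholds a system of fairness statistics can force: in a group with $n$-dimensional predictions, each one requires $n+1$ linear statistics. For continuous populations, the resulting rules are deterministic and have at most $2K-1$ convex regions per group. Multi-class equalized odds attains these bounds. Under an anti-concentration condition, we construct the rules approximately with polynomially many linear programs. For binary decisions, we also show that every rule that passes over the fewest individuals is a two-threshold rule.

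## 1 Introduction

Algorithmic systems allocate loans, treatments and public services. They serve a decision maker (DM), and their effects on decision subjects are assessed by fairness scores. The Pareto frontier between DM utility and these scores is a benchmark for every implementation, so it matters which rules attain it.

Wilms and Heitz [16] study binary decisions and outcomes, with a fairness score that depends on one expected utility per group. Their main theorem states that Pareto-optimal rules apply a lower-bound or an upper-bound threshold to $p(x)=P[Y=1\mid x]$ in each group. This excludes equalized odds and sufficiency, which use two statistics per group. It also excludes utilities that differ between individuals.

For such problems, single thresholds can lose all of the predictive value of the data (Section 4). This paper asks what replaces them, and how the complexity of optimal rules grows as fairness requirements are added.

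### Contributions

- **A characterization for any number of fairness scores.** The frontier is attained by trees with $K-1$ linear scores per group. A system of linear inequalities bounds the number of scores that need a second threshold (Theorem 3.4). With one statistic per group this number is zero, which recovers the theorem of [16].
- **A matching converse.** For linear statistics and every continuous population, each pattern of second thresholds allowed by the inequalities is forced by some problem (Theorem 3.6).
- **A construction.** The trees can be approximated with a number of linear programs that is polynomial in the dimension, the number of decisions and the precision (Theorem 3.7).
- **An extremal property.** Among equivalent binary rules, only two-threshold rules minimize the number of individuals who are passed over (Theorem 5.1).

## 2 Related research

### 2.1 Threshold theorems

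Group-specific thresholds are optimal under parity of selection rates or of one error rate [5, 9]. Parity of one predictive value may require upper-bound thresholds [1]. Ben-Porat et al. [2] obtain generalized thresholds under one welfare constraint, and Favier and Calders [8] study when optimization forces cherry-picking. Wilms and Heitz [16] pass from constraints to the whole frontier and allow arbitrary principles of justice.

### 2.2 Enforcing several fairness requirements

The standard solution for equalized odds is randomized [9], as is the solution of Benger and Ligett [3] for sufficiency. For linear constraints, Lagrangian arguments give optimal rules that maximize a corrected score. Such results cover hidden attributes and multiple classes [17, 18, 19, 20].

These formulas leave the rule undetermined wherever the corrected scores tie. Xian and Zhao [17] assume that there are no ties, note that this can fail for equalized odds, and add noise. Zhang et al. [20] allow mixtures over tied classes and use entropic regularization. Under equalized odds, all classes can tie on an entire group, even for continuous populations (Section 4). Our results give an exact description in that case. They also allow ratio statistics and nonconvex fairness scores.

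### 2.3 Removing randomization

On atomless spaces, a deterministic rule can match finitely many expectations of a randomized one [7]. This fact is applied to fairness in [8], but it gives no control of the shape of the rule.

For one-dimensional predictions, the shape is known. Representation by intervals belongs to classical moment theory [10]. Candogan and Strack [4] use nested intervals for several actions, together with a count of constraints. In higher dimensions, extreme information structures are related to power diagrams [11], and our trees without second thresholds are hierarchical power diagrams in the sense of [15]. Pairs of parallel hyperplanes also occur in bisection theorems [13].

We borrow two further ideas. The smallest-removal argument in Appendix A is modelled on a classical fact about convex bodies: a cut of least volume through a point has that point as its barycenter (see [12]). The dimension count in Theorem 3.4 is in the spirit of the Shapley–Folkman lemma [14].

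## 3 Determining the Pareto frontier

We first state the problem (Section 3.1) and define the rules (Section 3.2). We then characterize the frontier (Section 3.3) and construct rules on it (Section 3.4).

### 3.1 Problem statement and notation

An individual has features $X$. The variable $Y$ collects everything unknown at decision time and may take values in any measurable space. A *rule* $d=(d_0,\dots,d_{K-1})$, with $K\ge2$, maps features measurably to probability vectors. Given $X$, the decision $D$ is drawn from $d(X)$ independently of $Y$.

The feature space is partitioned into finitely many *groups* $a\in A$ of positive probability. We write $\mu_a$ for the law of $X$ in group $a$. If the protected attributes are unobserved, they are part of $Y$ and $A$ has one element.

The DM utility is $U=u(D,X,Y)$. There are $r$ *fairness statistics*
$$
\eta_j(d)=E[V_j\mid C_j]=\frac{N_j(d)}{P_j(d)},\qquad N_j=E[V_j1_{C_j}],\quad P_j=P[C_j].
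$$
Here $V_j=v_j(D,X,Y)$, and $C_j$ is an event determined by $(D,X,Y)$. All utilities are integrable for each fixed decision. They may depend on the individual, and the events may overlap.

A rule is *admissible* if all $P_j(d)>0$. The *fairness scores* $FS_1,FS_2,\dots$ are arbitrary real functions of $(\eta_1,\dots,\eta_r)$. After a change of sign, each is to be minimized.

### 3.2 Decision policies and utilities

Let $W$ be any of the variables $U$, $V_j1_{C_j}$, $1_{C_j}$, and let $W_k$ be its value when $D$ is set to $k$. In each group we fix an integrable *prediction vector* $z(x)\in\mathbb R^{n_a}$, $n_a\ge1$, such that all gains $E[W_k-W_0\mid X=x]$ are affine functions of $z(x)$.

Such a vector always exists: list the gains and drop redundant coordinates. In the model of [16], $z=p$. If $Y$ is finite and everything depends only on $(D,Y,a)$, then $z$ is the posterior of $Y$ with one coordinate dropped.

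Put $\phi=(1,z)$, and define the *moments* of a rule by $M_{a,k}(d)=\int d_k\phi\,d\mu_a$. There are coefficient vectors $c^W_{a,k}$, with $c^W_{a,0}=0$, such that
$$
E[W]=E[W_0]+\sum_{a,k}c^W_{a,k}\cdot M_{a,k}(d). \tag{1}
$$
The moments therefore determine the DM utility and all fairness scores.

Statistic $j$ *involves* group $a$ if moments of that group appear in the expression (1) for $N_j$ or $P_j$. For $I\subseteq A$, let $r(I)$ be the number of statistics that involve a group in $I$. Let $q(I)$ be the number of denominators $P_j$ in which moments of a group in $I$ appear. If no event $C_j$ depends on $D$, we call the statistics *linear* and take $q(I)=0$.

**Definition 3.1.** A *threshold tree* on a set $B$ of decisions is a leaf if $|B|=1$. Otherwise it consists of:

- a partition of $B$ into blocks $B_0,\dots,B_h$, with $h\ge1$;
- distinct affine functions $s_0\equiv0,s_1,\dots,s_h$ of $z$, where $s_1,\dots,s_h$ are called *scores*;
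- a threshold tree on each block.

An individual is passed to a block $i$ that maximizes $s_i(z)$.

A node may also have a *cap*, or second threshold, $t\ge0$, with a default decision in $B_0$. None of its scores may be identically $t$. An individual headed for a block $i\ge1$ receives the default instead if $s_i(z)>t$, and may go either way if $s_i(z)=t$. The scores of such a node are *capped*.

A rule *follows* the tree if it almost surely uses only decisions that can be reached in this way.

A tree on $K$ decisions has $K-1$ scores in total. For $K=2$ and default $0$, it is, up to ties, the rule
$$
D=1\iff 0\le s(z)\le t,
$$
where $t=\infty$ if there is no cap.

We call a group *diffuse* if $z$ lies on any given hyperplane with probability zero. For $z=p$, this means that $p$ has no atoms. Ties occur only on finitely many hyperplanes, so a rule that follows a tree is deterministic in a diffuse group.

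A rule has $R$ *regions* in a group if there are $R$ disjoint open convex sets whose union almost surely contains $z$, and the rule takes a single decision on each of them. In a diffuse group, a tree with $e$ capped scores has at most $K+e$ regions. There is one for each leaf and one for each capped score, defined by the strict inequalities along the corresponding path.

### 3.3 Pareto-optimal decision rules

We begin with one group. For a finite measure $\mu$ and a set $B$ of decisions, let $Z(\mu,B)$ be the set of moment vectors $M(d)=(\int d_k\phi\,d\mu)_{k\in B}$ of all rules.

**Theorem 3.2.** *Let $z\in\mathbb R^n$ be $\mu$-integrable and let $d$ be any rule. There is a partition $\Pi$ of $B$ such that, with $e=|B|-|\Pi|$:*

*(a) Some rule with the same moments as $d$ follows a tree with at most $e$ capped scores. If $e=0$, then $d$ itself follows a tree without caps.*

*(b) $M(d)+\ell\in Z(\mu,B)$ for every sufficiently small $\ell$ in the space*
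$$
L(\Pi)=\Big\{\ell\in(\mathbb R^{n+1})^B:\ \sum_{k\in Q}\ell_k=0\ \text{ for all }Q\in\Pi\Big\},
$$
*which has dimension $(n+1)e$.*

The proof is in Appendix A, and its structure is as follows. If the moments lie on the boundary of the feasible set, a supporting hyperplane supplies the scores. If they lie in the interior, we set some individuals aside and give them the default decision. We remove the smallest mass that puts the target on the boundary for the remaining population. Minimality lets us take the removed individuals to be those with the highest scores *for the resulting supporting hyperplane*. One set of scores thus defines both thresholds.

We now consider all groups together.

**Definition 3.3.** An admissible rule is *Pareto-optimal* if no admissible rule is at least as good in $E[U]$ and in every fairness score, and strictly better in one of them.

**Theorem 3.4.** *Let $d$ be Pareto-optimal, and put $\Psi_j=N_j-\eta_j(d)P_j$.*

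*(a) There is an admissible rule with the same DM utility and the same fairness statistics that follows a threshold tree in every group. Its numbers $e_a\le K-1$ of capped scores satisfy*
$$
\sum_{a\in I}(n_a+1)\,e_a\ \le\ r(I)+\max\{q(I)-1,\,0\}\qquad\text{for all }I\subseteq A. \tag{2}
$$
*In each diffuse group, this rule is deterministic and has at most $K+e_a\le2K-1$ regions.*

*(b) Let $\psi^j_{a,k}$ be the coefficient of $M_{a,k}$ in $\Psi_j$. Fix a group $a$, and suppose that for all $k\ne l$,*
$$
c^U_{a,k}-c^U_{a,l}\notin\operatorname{span}\{\psi^j_{a,k}-\psi^j_{a,l}:1\le j\le r\}.
$$
*Then $d$ itself follows a tree without caps in group $a$.*

*Proof.* The set $Z=\prod_aZ(\mu_a,\{0,\dots,K-1\})$ is compact and convex (Appendix A). By (1), the expected utility $\bar U$ and all $\Psi_j$ and $P_j$ are affine functions on $Z$. Pareto optimality implies
$$
m\in Z,\quad \Psi_j(m)=0\text{ and }P_j(m)>0\text{ for all }j\quad\Longrightarrow\quad \bar U(m)\le\bar U(d). \tag{3}
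$$

(a) The set
$$
F=\{m\in Z:\ \bar U(m)=\bar U(d),\ \Psi_j(m)=0,\ P_j(m)\ge P_j(d)\text{ for all }j\}
$$
is nonempty and compact. Among its points that maximize $\sum_jP_j$, let $m^*$ be the lexicographically largest. Apply Theorem 3.2 in each group to a rule with moments $m^*$. This gives an admissible rule with the required utility and statistics, and partitions $\Pi_a$. It suffices to prove (2) with $K-|\Pi_a|$ in place of $e_a$.

Suppose that this fails for $I$. On the space $\bigoplus_{a\in I}L(\Pi_a)$, impose two sets of linear conditions:

- the $r(I)$ functions $\Psi_j$ that involve $I$ have derivative zero;
- the $q(I)$ denominators that involve $I$ have equal derivatives.

The dimension exceeds the number of conditions, so some $\ell\ne0$ satisfies them all.

For small $\delta>0$, both points $m^*\pm\delta\ell$ satisfy the premise of (3). Their average utility is $\bar U(d)$, so both have utility $\bar U(d)$. If the denominators have a nonzero common derivative, one of the two points lies in $F$ and has a larger $\sum_jP_j$. Otherwise both lie in $F$ with the same sum, and one is lexicographically larger than $m^*$. Either case contradicts the choice of $m^*$.

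(b) Apply Theorem 3.2 to $d$ in group $a$. Suppose that a class of $\Pi$ contains two decisions $k\ne l$. Choose a vector $y$ that is orthogonal to the displayed span and has positive inner product with $c^U_{a,k}-c^U_{a,l}$. For small $\delta>0$, it is feasible to add $\delta y$ to $M_{a,k}$ and subtract it from $M_{a,l}$. This contradicts (3). Hence $e=0$. ∎

Part (b) is a form of the generalized Neyman–Pearson lemma [6]. Part (a) also covers the cases in which that lemma gives no information.

**Corollary 3.5.** *Let decisions and outcomes be binary, with $z=p$.*

1. *For any number of fairness scores, every point of the frontier is attained by selecting an interval of values of $p$ in each group, with randomization at most at the endpoints.*
2. *If each group is involved in only one statistic, lower-bound and upper-bound thresholds suffice.*
3. *In that case, every Pareto-optimal rule is itself a threshold rule in group $a$, unless $c^U_{a,1}$ is a multiple of $\psi^j_{a,1}$ for the statistic $j$ of that group.*

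*Proof.* The set $\{p:0\le s(p)\le t\}$ is an interval. For item 2, inequality (2) with $I=\{a\}$ gives $2e_a\le1$. Item 3 is Theorem 3.4(b). ∎

Items 2 and 3 give the main theorem of [16]. The exception in item 3 is not stated there, but it is necessary (Section 4).

For linear statistics, the inequalities (2) are the only restrictions.

**Theorem 3.6.** *Fix $K$, any diffuse groups, and sets $A_1,\dots,A_r\subseteq A$. Let the integers $0\le e_a\le K-1$ satisfy*
$$
\sum_{a\in I}(n_a+1)e_a\le\#\{j:A_j\cap I\ne\emptyset\}\qquad\text{for all }I\subseteq A.
$$
*Then there are a DM utility, a fairness score, and linear statistics $\eta_j$ involving only groups in $A_j$, such that some point of the frontier requires at least $K+e_a$ regions in every group $a$. In particular, it requires at least $e_a$ capped scores there.*

The proof is in Appendix B. The lower bound applies to all rules with convex regions, whether or not they follow a tree.

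For example, consider $G$ diffuse groups with $n$-dimensional predictions, and $r$ linear statistics. The worst-case total number of regions is exactly
$$
GK+\min\Big\{G(K-1),\ \Big\lfloor\frac{r}{n+1}\Big\rfloor\Big\}.
$$

### 3.4 Construction of rules on the Pareto frontier

The grid search of [16] can be extended to trees, but its size is exponential in $n$ and $K$. The next theorem converts any given rule into a tree without such a search.

**Theorem 3.7.** *Consider a group of $N$ weighted individuals, of total mass one, whose predictions lie in a subset of $\mathbb R^n$ of diameter $\Delta>0$. Suppose that, for every $\rho\ge0$, mass at most $\Lambda\rho+\xi$ lies within distance $\rho\Delta$ of any hyperplane, where $\Lambda\ge1$.*

*Given a rule $d$ and $\tau\in(0,1]$, one can solve $O(nK^5\Lambda/\tau^2)$ linear programs, each with $O(K(N+n))$ variables and constraints, and obtain a tree and a rule $d^\sharp$ such that:*

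*(a) $d^\sharp$ has exactly the moments of $d$;*

*(b) the tree, with any deterministic tie-breaking, disagrees with $d^\sharp$ with probability at most $\tau+K^3\xi$;*

*(c) the tree has at most $K-|\Pi|$ capped scores, for a partition $\Pi$ that satisfies Theorem 3.2(b).*

The algorithm and its analysis are in Appendix C. Starting from a Pareto-optimal rule, the point $m^*$ in the proof of Theorem 3.4 is also found by a sequence of linear programs. By (c), the trees computed from it satisfy (2).

The theorem applies to samples. If a population satisfies the hypothesis with $\xi=0$, the standard Vapnik–Chervonenkis bound for halfspaces shows that an i.i.d. sample satisfies it with $\xi=O\big(\sqrt{(n+\log(1/\delta))/N}\big)$, with probability at least $1-\delta$.

## 4 Illustrative example: equalized odds

Let $Y\in\{0,\dots,K-1\}$ and $U=1\{D=Y\}$. Let $S$ be uniform on the probability simplex, whose center we call $o$. In groups $1,\dots,G-1$, the posterior of $Y$ is distributed as $S$. In group $0$ it is distributed as $o+c(S-o)$, where $0<c<1$. All groups are diffuse, with $n_a+1=K$.

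The statistics are the $(G-1)(K-1)K$ differences
$$
P[D=k\mid Y=y,a]-P[D=k\mid Y=y,0],\qquad k\ge1,\ a\ge1.
$$
Each can be written as an unconditional expectation. The fairness score $FS$ is their largest absolute value. Inequality (2) gives $\sum_ae_a\le(G-1)(K-1)$.

**The bound is attained.** All groups have uniform class priors, so $FS=0$ holds exactly when their moments agree. Accuracy then equals the accuracy in group $0$, which is uniquely maximized by choosing the most likely class. The other groups can match these moments by choosing the most likely class with probability $c$, and a uniformly random class otherwise. At this point of the frontier, each decision therefore has mass $1/K$ and a centroid within distance $c$ of $o$.

There is $\delta_K>0$ such that $S$ lies within distance $\delta_K$ of any hyperplane of its affine hull with probability at most $1/(2K)$. Two disjoint convex regions of mass $1/K$ are separated by a hyperplane, so their centroids are at least $\delta_K$ apart. If $c<\delta_K/2$, at most one decision in each group $a\ge1$ can have a single region. Each of these groups needs $2K-1$ regions and $K-1$ capped scores.

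The optimal mixture just described gives every class positive probability everywhere. Any Lagrangian scores must therefore tie throughout groups $1,\dots,G-1$.

**The binary case.** Take $K=G=2$ and $c=1/2$. Then $p$ is uniform on $[1/4,3/4]$ in group $0$ and on $[0,1]$ in group $1$. The rule
$$
D=1\iff\begin{cases}p\ge1/2&\text{in group }0,\\ 3/8\le p\le7/8&\text{in group }1\end{cases} \tag{4}
$$
satisfies equalized odds and has the optimal accuracy $5/8$.

For a single threshold with selection rate $\pi$, the quantity $E[d_1(p-\frac12)\mid a]$ equals $\pm\pi(1-\pi)/4$ in group $0$ and $\pm\pi(1-\pi)/2$ in group $1$. Equalized odds then forces $\pi\in\{0,1\}$, and accuracy drops to $1/2$.

Finally, replace $FS$ by the absolute difference in accuracy between the groups. This problem lies in the model of [16], with $V=U$. Rule (4) is still Pareto-optimal, since accuracy in group $0$ cannot exceed $5/8$. It is not a single-threshold rule, so the exception in Corollary 3.5 is needed.

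## 5 Comparative study: two thresholds versus randomization

Many rules can have the same moments, and they treat individuals differently. Let $K=2$ and consider one diffuse group with law $\mu$. A *cutoff* for a rule $d'$ is a nonconstant affine function $s$ of $z$ such that $d'_1=0$ almost surely on $\{s<0\}$. The mass *passed over* is
$$
\int_{\{s>0\}}(1-d'_1)\,d\mu .
$$
It counts the individuals who clear the cutoff and are still rejected.

**Theorem 5.1.** *Let $d$ have selection rate $\pi\in(0,1)$. Over all rules $d'$ with the moments of $d$ and all their cutoffs $s$, the mass passed over has a minimum, which is at most $(1-\pi)/2$. Every minimizing pair satisfies $d'_1=1\{0\le s\le t\}$ almost surely, for some $t\in(0,\infty]$.*

The proof is in Appendix D. Under this way of choosing among equivalent rules, the two-threshold form is necessary as well as sufficient.

Rule (4) passes over $1/8$ of group $1$. Now consider a rule with the same moments that is nondecreasing in $p$, such as a randomization between two lower-bound thresholds. If its support is $[l,1]$, the selected individuals have mean at least $(1+l)/2$. This mean is $5/8$, so $l\le1/4$, and at least $1/4$ of the group is passed over.

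## 6 Discussion and conclusions

Adding fairness criteria has a bounded effect on the form of optimal rules. A binary decision never needs more than one linear score and two thresholds per group. For $K$ decisions and linear statistics, inequality (2) states exactly how many second thresholds can be forced.

The results have limitations. The prediction vector is assumed known. If it places mass on hyperplanes, randomization at ties may be needed. We have not shown that the term involving $q(I)$ in (2) is sharp. Theorem 3.7 is approximate and starts from a given rule, so it does not locate the frontier for arbitrary nonconvex fairness scores.

Finally, Theorem 5.1 counts how many individuals are passed over without weighing their claims. Rule (4) rejects the strongest candidates in group $1$. Whether that is preferable to a lottery is a moral question that group statistics cannot decide, since both rules have the same statistics.

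## A Proof of Theorem 3.2

**The feasible set.** Label the decisions $B=\{0,\dots,\kappa\}$, with $\kappa\ge1$. The moments sum to $\int\phi\,d\mu$, so they are determined by $b=(M_1,\dots,M_\kappa)$. Let $Z'(\mu)\subseteq\mathbb R^{\kappa(n+1)}$ be the set of attainable vectors $b$. It is convex. It is also compact, because the rules form a weak-* compact subset of $L^\infty(\mu)^B$ and $\phi$ is integrable. It grows with $\mu$, since extra mass can be given decision $0$.

For $\theta=(\theta_1,\dots,\theta_\kappa)$, put $\theta_0=0$ and $H_\theta=\max_{k\in B}\theta_k\cdot\phi\ge0$. Every rule satisfies
$$
\theta\cdot b=\int\sum_kd_k\,\theta_k\cdot\phi\,d\mu\le\int H_\theta\,d\mu. \tag{5}
$$
Equality holds exactly when the rule almost surely uses only maximizing decisions. The right side of (5) is therefore the support function of $Z'(\mu)$. A vector $b$ lies in $Z'(\mu)$ if and only if (5) holds for all $\theta$. It is an interior point if and only if the inequality is strict for all $\theta\ne0$.

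**Top weights.** A *weight* is a measurable function $\omega$ with values in $[0,1]$, and its mass is $\int\omega\,d\mu$. Write $|\mu|$ for the total mass of $\mu$. A *top weight* for an integrable function $H$ equals $1$ on $\{H>t\}$ and $0$ on $\{H<t\}$, for some threshold $t$.

Top weights exist for every mass in $(0,|\mu|)$. Up to null sets, they are exactly the maximizers of $\int\omega H\,d\mu$ at that mass. This follows by integrating $(\omega_{\rm top}-\omega)(H-t)\ge0$.

**Lemma A.1.** *Let $b$ be interior to $Z'(\mu)$. There are $\theta\ne0$ and a top weight $\omega$ for $H_\theta$, with threshold $t\ge0$, such that*
$$
b\in Z'((1-\omega)\mu),\qquad \theta\cdot b=\int(1-\omega)H_\theta\,d\mu. \tag{6}
$$
*Moreover, the set $\{H_\theta=0\}$ has positive mass and $\omega$ vanishes on it.*

*Proof.* Let $m_0$ be the mass that $b$ leaves to decision $0$. Since $b$ is interior, $0<m_0<|\mu|$, and some coordinate of $z$ is not almost surely constant. Define
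$$
\Gamma(\theta,\varepsilon)=\min_{\omega\text{ of mass }\varepsilon}\int(1-\omega)H_\theta\,d\mu-\theta\cdot b,\qquad
\gamma(\varepsilon)=\min_{|\theta|=1}\Gamma(\theta,\varepsilon).
$$
The function $\Gamma$ is Lipschitz in $\theta$, uniformly in $\varepsilon$. It is continuous in $\varepsilon$, because the largest value of $\int\omega H_\theta\,d\mu$ is the integral over $[0,\varepsilon]$ of the decreasing rearrangement of $H_\theta$. Hence $\gamma$ is continuous. By (5), $\gamma(0)>0$, and
$$
\gamma(\varepsilon)\ge0\iff b\in Z'((1-\omega)\mu)\text{ for every weight $\omega$ of mass }\varepsilon. \tag{7}
$$

We claim that $\gamma(m_0)<0$. Suppose that $\omega$ has mass $m_0$ and $b\in Z'((1-\omega)\mu)$. No mass is then left for decision $0$, so $\int(1-\omega)\phi\,d\mu=\sum_{k\ge1}M_k$. Now take a nonconstant coordinate $z_i$, and top weights of mass $m_0$ for $z_i$ and for $-z_i$. They give different values of this integral. At least one of them makes $b$ infeasible, which proves the claim.

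Let $\varepsilon^*\in(0,m_0)$ be the smallest zero of $\gamma$. Choose a unit vector $\theta$ with $\Gamma(\theta,\varepsilon^*)=0$, and a top weight $\omega$ for $H_\theta$ of mass $\varepsilon^*$. Its threshold is nonnegative, since $\varepsilon^*<|\mu|$. The second part of (6) holds by construction, and the first follows from (7).

Setting $\omega=0$ on $\{H_\theta=0\}$ preserves (6), and $\omega$ remains a top weight. A rule on $(1-\omega)\mu$ with moments $b$ gives decision $0$ mass at least $m_0-\varepsilon^*>0$. By (6), it uses only maximizing decisions. Hence $\mu(H_\theta=0)>0$. ∎

**Splitting a node.** Suppose that $\theta\ne0$ and a weight $\omega$ satisfy (6). Let $d'$ be a rule on $(1-\omega)\mu$ with moments $b$. It uses only maximizing decisions.

Collect the decisions with equal $\theta_k$ into blocks $B_0,\dots,B_h$, with $0\in B_0$. Since $\theta\ne0$, every block is smaller than $B$. Let $s_i=\theta_k\cdot\phi$ for $k\in B_i$, and put
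$$
g_i=\sum_{k\in B_i}d'_k,\qquad \nu_i=(1-\omega)g_i\,\mu.
$$
The *subproblem* for $B_i$ consists of the measure $\nu_i$ and the rule $(d'_k/g_i)_{k\in B_i}$, defined arbitrarily where $g_i=0$.

Rules $d^{(i)}$ for the subproblems combine into the rule
$$
d^*_k=(1-\omega)\,g_i\,d^{(i)}_k+\omega\,1\{k=0\},\qquad k\in B_i. \tag{8}
$$
If each $d^{(i)}$ has the moments of its subproblem, then $d^*$ has moments $b$.

**Induction on $|B|$.** The theorem is trivial for $|B|=1$. Otherwise, let $b$ be the moments of $d$.

*First case: $b$ is not interior.* Choose $\theta\ne0$ with equality in (5). Split with $\omega=0$ and $d'=d$, and apply the induction hypothesis to each subproblem. The rule (8) follows a tree whose root has no cap.

Let $\Pi$ be the union of the partitions of the blocks. The values of $e$ add up, which gives the bound in (a). If $e=0$, no subproblem needs a new rule, so $d^*=d$. Finally, $L(\Pi)$ is the direct sum of the spaces for the blocks. Small perturbations in these spaces combine through (8), which gives (b).

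*Second case: $b$ is interior.* Take $\Pi=\{B\}$, so that (b) holds. Split using Lemma A.1, and apply the induction hypothesis to each subproblem. Give the root the cap $t$ and the default $0$. No score is identically $t$: the scores are nonzero functions, and they are nonpositive on the nonempty set $\{H_\theta=0\}$.

Almost everywhere on $\{(1-\omega)g_i>0\}$ we have $s_i=H_\theta\le t$, so block $i$ can be reached. Where $\omega>0$, we have $H_\theta\ge t$ and $H_\theta>0$, so the default can be reached through the cap. Thus (8) follows the tree. The tree has $|B|-1=e$ scores in total, which gives (a). ∎

## B Proof of Theorem 3.6

Make $(n_a+1)e_a$ copies of each group $a$, and join each copy to the indices $j$ with $a\in A_j$. By the hypothesis and Hall's marriage theorem, the copies can be matched to distinct indices. Let the statistics matched to group $a$ be the coordinates of $M_{a,1},\dots,M_{a,e_a}$. Let all other statistics be zero.

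Fix a group and write $e=e_a$. Choose cut points $c_1<\dots<c_{K-1-e}$ that divide the range of the first coordinate $z_1$ into intervals $R_0,R_{e+1},\dots,R_{K-1}$ of positive mass, listed from left to right. Give the decisions $0,\dots,e$ utility zero, and give decision $e+i$ utility $\sum_{l\le i}(z_1-c_l)$. A rule maximizes utility exactly when it almost surely takes decision $k$ on $R_k$ for each $k>e$, and only decisions $0,\dots,e$ on $R_0$.

Let $d^\circ$ be the maximizer that chooses uniformly among $0,\dots,e$ on $R_0$, in every group. Define $FS=\|\eta-\eta(d^\circ)\|$. Then $d^\circ$ is optimal in both objectives.

Any rule that attains the same point has the same moments as $d^\circ$ for the decisions $1,\dots,e$. Subtracting from the total on $R_0$ shows that this also holds for decision $0$. These $e+1$ decisions thus have positive mass and a common centroid.

For two disjoint nonempty open convex sets, some affine function is positive on one and negative on the other. Their centroids therefore differ. Hence at most one of the decisions $0,\dots,e$ has only one region of positive mass. The number of regions is at least
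$$
\big(2(e+1)-1\big)+(K-1-e)=K+e. \qquad∎
$$

## C Proof of Theorem 3.7

We follow the recursion of Appendix A and replace Lemma A.1 by an iteration. Let $\mu$ be the law of the group. Each node has a measure $\nu\le\mu$ and a target $b\in Z'(\nu)$.

**Finding scores.** On a finite population, membership in $Z'(\nu)$ is a linear feasibility problem in the masses assigned to the decisions. The vectors $\theta$ with equality in (5) are those for which the system
$$
\sum_x\nu(x)y_x\le\theta\cdot b,\qquad y_x\ge\theta_k\cdot\phi(x)\quad\text{for all }x\text{ and }k\in B
$$
has a solution $y$. These vectors form a cone. By fixing each coordinate of $\theta$ to $\pm1$ in turn, $O(nK)$ linear programs either find a nonzero such vector or show that $b$ is interior.

If $b$ is not interior, we split exactly as in Appendix A. Every cap thus occurs at or below a node with an interior target. The highest such nodes, together with the leaves not below any of them, form the partition $\Pi$ of Appendix A. This proves (c).

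**The iteration.** Suppose that $b$ is interior, and let $m_0$ be the mass of decision $0$. Start with a weight $\omega$ of mass $m_0$ for which $b\notin Z'((1-\omega)\nu)$. One of the two weights in the proof of Lemma A.1 has this property.

Each round receives a weight $\omega$ such that $b$ is not interior to $Z'((1-\omega)\nu)$, and performs three steps.

1. Find the largest $\lambda\in[0,1]$ with $b\in Z'((1-\lambda\omega)\nu)$. This is a linear program. The target is not interior to the resulting set. For $\lambda=1$ this is the assumption, and for $\lambda<1$ strict inequality in (5) on the unit sphere would allow a larger $\lambda$.
2. Find a supporting vector $\theta\ne0$ at $b$. Put $H=H_\theta$ and $\tilde\omega=\lambda\omega\,1\{H>0\}$. Then $(\theta,\tilde\omega)$ satisfies (6) for $\nu$. Since $b$ is interior to $Z'(\nu)$, we have $\int\tilde\omega H\,d\nu>0$.
3. Sort the individuals by $H$ and fill from the top. This gives a top weight $\omega'$ with threshold $t>0$ and $\int\omega'H\,d\nu=\int\tilde\omega H\,d\nu$.

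We have $\theta\cdot b=\int(1-\omega')H\,d\nu$, so $\omega'$ is a valid input for the next round.

**Progress.** Since $\omega'$ is a top weight, $(\omega'-\tilde\omega)(H-t)\ge0$. Integrating and using step 3 gives
$$
\int|\omega'-\tilde\omega|\,\Big|\frac Ht-1\Big|\,d\nu=\int(\tilde\omega-\omega')\,d\nu\le\int\omega\,d\nu-\int\omega'\,d\nu. \tag{9}
$$
The masses are therefore nonincreasing. They lie in $[0,1]$, so the right side of (9) is at most $1/T$ in one of the first $T$ rounds. Stop at that round.

In the first round $\lambda<1$, so every $\tilde\omega$ has mass less than $m_0$. As in Lemma A.1, some individual then has $H=0$.

**The error at one node.** Choose
$$
\rho=\frac{\tau}{4K^2\Lambda}\le\frac12,\qquad T=\Big\lceil\frac{2K}{\rho\tau}\Big\rceil.
$$
An individual with $|H/t-1|\le\rho$ has $|s/t-1|\le\rho$ for some score $s$. The function $s/t$ is at least $1/2$ at this individual, and at most $0$ at an individual with $H=0$. Its gradient therefore has norm at least $1/(2\Delta)$, and the first individual lies within distance $2\rho\Delta$ of the hyperplane $\{s=t\}$. All such individuals together have mass at most $K(2\Lambda\rho+\xi)$.

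Let $\chi$ indicate that the deterministic tree applies the cap $t$. Outside the set just bounded, $\chi=\omega'$. By (9),
$$
\int|\chi-\tilde\omega|\,d\nu\le K(2\Lambda\rho+\xi)+\frac1{T\rho}\le\frac\tau K+K\xi. \tag{10}
$$

**Assembling the tree.** Give the node the scores from $\theta$ and the cap $t$. No score is identically $t$, since $H$ vanishes somewhere. Split with the weight $\tilde\omega$ and continue with the resulting subproblems. Combining their rules by (8) gives a rule $d^\sharp$ with exactly the required moments, which proves (a).

View $d^\sharp$ as a random path down the tree. The measure of the individuals who reach a node is that node's measure $\nu$. At the first node where this path leaves the deterministic one, either the cap decisions differ or two distinct functions $s_i$ tie. The first event is bounded by (10), and the second has mass at most $\binom K2\xi$. Summing over at most $K-1$ nodes gives at most $\tau+K^3\xi$, which proves (b).

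Each node uses $O(nKT)$ linear programs, and $T=O(K^3\Lambda/\tau^2)$. The total is $O(nK^5\Lambda/\tau^2)$. ∎

## D Proof of Theorem 5.1

We use the notation of Appendix A with $\kappa=1$.

If $b$ is not interior, equality in (5) gives $d_1=1\{s>0\}$ almost surely, for a nonzero affine function $s$. This function is nonconstant because $0<\pi<1$. The minimum is then zero, and every minimizer has the stated form with $t=\infty$.

Now let $b$ be interior. Take any rule $d'$ with moments $b$ and any cutoff $s=\theta\cdot\phi$ for it. Put $\omega=(1-d'_1)1\{s>0\}$, and let $\varepsilon$ be its mass, which is the mass passed over. Then
$$
\int(1-\omega)H_\theta\,d\mu=\int d'_1s\,d\mu=\theta\cdot b.
$$
Thus $\Gamma(\theta,\varepsilon)\le0$, and so $\varepsilon\ge\varepsilon^*$.

Conversely, take $\theta$ and $\omega$ from Lemma A.1, and let $s=\theta\cdot\phi$. The rule $d'_1=(1-\omega)1\{s>0\}$ has moments $b$ and passes over mass at most $\varepsilon^*$. Its score is nonconstant, since $\pi>0$ and $\mu(H_\theta=0)>0$. The minimum is therefore $\varepsilon^*$.

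For any minimizing pair, $\Gamma(\theta,\varepsilon^*)\ge0$ shows that $\omega=(1-d'_1)1\{s>0\}$ attains the minimum in the definition of $\Gamma$. It is thus a top weight for $H_\theta$. Its threshold $t$ is positive, because $\pi>0$. As the group is diffuse, $d'_1=1\{0\le s\le t\}$ almost surely.

Finally, $t-s$ is also a cutoff for this rule, and it passes over mass $1-\pi-\varepsilon^*$. Minimality gives $\varepsilon^*\le(1-\pi)/2$. ∎
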